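# Beating Monte Carlo with Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) is observed to place its $N$ particles more accurately than $N$ independent samples, yet its published guarantees stop at the Monte Carlo rate $N^{-1/2}$. We prove the rate $\mathrm{polylog}(N)/N$ in kernel Stein discrepancy, for the Gaussian kernel and every dissipative potential with bounded Hessian, in any fixed dimension. The rate holds at every linearly stable equilibrium of SVGD. If the particles occasionally receive a random perturbation of inverse-polynomial size, it is reached within $N^2$ iterations, with no convergence assumption, no warm start, and a bandwidth that may be chosen adaptively. We then let the bandwidth $h$ shrink. Sufficiently smooth test functions are integrated with error $N^{-1+\varepsilon}$, and the exponent $1$ is optimal. The kernel density estimates of stable equilibria are consistent if and only if $Nh^d\to\infty$.

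## 1 Introduction

Many tasks in Bayesian learning require summarizing a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by a small set of points. SVGD (Liu & Wang, 2016) does so by moving $N$ particles along a common vector field that combines attraction to high density with mutual repulsion. The repulsion is meant to make the particles more informative than independent samples. Xu et al. (2022) observe this experimentally, and prove that configurations with error $\mathrm{polylog}(N)/N$ exist under suitable assumptions. Their analysis leaves open whether SVGD finds such configurations.

The best published finite-particle rate for SVGD is $N^{-1/2}$ in kernel Stein discrepancy (KSD), due to Banerjee et al. (2025). Independent samples achieve the same rate, so this bound does not show any benefit from interaction.

We show that the rate is $\mathrm{polylog}(N)/N$. It holds at every linearly stable equilibrium (Theorem 3.3), so for almost every initialization, a run that converges has a limit with this accuracy. The potential need not be convex, and two derivatives suffice.

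The reason is that a configuration with KSD equal to $\kappa$ generates a field that expands volume around the particles at total rate $N\kappa^2$. Holding particles in expanding positions requires feedback. All feedback passes through one smooth field, which has polylogarithmically many effective degrees of freedom and moves particles at speed at most $\kappa$. We show that it can offset an expansion rate of only $\kappa\,\mathrm{polylog}(N)$.

This argument also has a finite-time form. With rare and very small perturbations, SVGD reaches the same accuracy in $N^2$ iterations with probability $1-e^{-N}$ (Theorem 4.1). Our bounds are explicit in the bandwidth, which lets us pass from KSD to general smooth test functions (Theorem 3.6). We also determine how fast the bandwidth may shrink (Theorem 3.8).

## 2 Related Works

**Finite-particle rates for SVGD.** Liu (2017) and Korba et al. (2020) prove descent lemmas for the infinite-particle algorithm. Shi & Mackey (2023) obtain the finite-particle KSD rate $(\log\log N)^{-1/2}$. Banerjee et al. (2025) improve it to $N^{-1/2}$ by tracking the joint entropy of the particles. Later work weakens the assumptions at the same rate (arXiv:2612.41400), treats regularized SVGD (He et al., 2026), and studies propagation of chaos (Balasubramanian et al., 2026). We use the observation of Banerjee et al. that the squared KSD appears in the divergence of the $N$-particle field. Their remainder is the trace of an interaction matrix, and our improvement comes from replacing that trace by a logarithmic quantity.

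**Point sets that improve on independent samples.** Kernel thinning (Dwivedi & Mackey, 2024) reaches error $\mathrm{polylog}(N)/N$ by compressing $N^2$ input samples. Liu & Wang (2018) show that SVGD fixed points for finite-rank kernels match certain moments exactly, under a rank condition. Neither result bounds the error of SVGD with the Gaussian kernel.

**Vanishing bandwidths.** Carrillo et al. (2026) study the mean-field SVGD equation as the kernel concentrates. Theorem 3.8 instead takes a joint limit in $N$ and $h$. Its proof treats the kernel as a mollifier, so that sums over pairs become quadratic functionals of a density, as in Lions & Mas-Gallic (2001) and Li et al. (2023).

**Instability and limited feedback.** Iterative methods almost always avoid unstable fixed points (Lee et al., 2019), and occasional perturbations make this quantitative for gradient descent (Jin et al., 2017). Finite-particle SVGD has no known objective function, so the latter analysis does not apply. We adapt the volume counting behind data-rate theorems in control (Tatikonda & Mitter, 2004; Colonius & Kawan, 2009).

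## 3 Stable equilibria of SVGD

**Notation.** We write $B_r$ for the centered ball of radius $r$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\mu(f)=\int f\,d\mu$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_1\ge s_2\ge\cdots$ are the singular values. A configuration $X=(x_1,\dots,x_N)$ has empirical measure $\mu_X$.

**Setup.** The following assumption is in force throughout.

**Assumption 3.1.** $V\in C^2(\mathbb R^d)$, $\|\nabla^2V\|\le L$, and $x\cdot\nabla V(x)\ge\alpha|x|^2-\beta$ for some $L,\alpha,\beta>0$.

Examples include Gaussian mixtures with a common covariance and logistic regression posteriors with a Gaussian prior. We take $N\ge3$, $0<h\le1$ and $R=C_0\log N$. Here $C_0$ is any sufficiently large constant and $c_0$ is any sufficiently small one, depending on $d$ and $V$. Constants $C,c>0$ may depend on these, but not on $N$ or $h$.

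Let $k_h(x,y)=e^{-|x-y|^2/2h^2}$, and let $(\mathcal H_h,\|\cdot\|_h)$ be its reproducing kernel Hilbert space of $\mathbb R^d$-valued functions. SVGD is the iteration $X\mapsto X+\eta F(X)$, where $F(X)=(v_X(x_i))_{i\le N}$ and
$$
v_X(z)=\frac1N\sum_{j}a(z,x_j),\qquad a(z,y)=k_h(z,y)\Big(\frac{z-y}{h^2}-\nabla V(y)\Big).
$$
With the Stein operator $\mathcal Au=\nabla\cdot u-\nabla V\cdot u$, the reproducing property gives
$$
\langle u,v_X\rangle_h=\mu_X(\mathcal Au),\qquad u\in\mathcal H_h. \tag{1}
$$
The KSD is $\kappa_h(X)=\sup_{\|u\|_h\le1}\mu_X(\mathcal Au)=\|v_X\|_h$. For independent samples from $\pi$, its mean square is $(d/h^2+\pi(|\nabla V|^2))/N$.

### 3.1 The rate in kernel Stein discrepancy

**Definition 3.2 (stable equilibrium).** A configuration $X$ is an *equilibrium* if $F(X)=0$. It is *stable* if, in addition, no eigenvalue of $\nabla F(X)$ has positive real part.

Eigenvalues on the imaginary axis are allowed. Some stability condition is needed, since placing all particles at a mode gives an equilibrium with KSD $\sqrt d/h$.

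**Theorem 3.3.** *Every stable equilibrium lies in $B_R^N$ and satisfies*
$$
\kappa_h(X)\le \frac{C(\log N)^{2d+1}}{N h^{d+1}}. \tag{2}
$$

**Corollary 3.4.** *Let $0<\eta\le c_0h^2/R$. For Lebesgue-almost every initial configuration in $B_{R/2}^N$, if SVGD converges, then its limit satisfies (2).*

To explain the proof, split the Jacobian as
$$
\nabla F(X)=D+M,\qquad D=\operatorname{diag}\big(\nabla v_X(x_i)\big)_i,\qquad M_{ij}=\tfrac1N\nabla_ya(x_i,x_j).
$$
At an equilibrium, taking $u=v_X$ in (1) gives
$$
\operatorname{tr}D=N\kappa_h(X)^2. \tag{3}
$$
Stability implies $\operatorname{tr}D\le-\operatorname{tr}M$, which yields the Monte Carlo rate. The next lemma gives more when $D$ is small and $M$ is close to a matrix of low rank.

**Lemma 3.5.** *Let $D,M$ be real square matrices such that no eigenvalue of $D+M$ has positive real part. If $\delta>0$ and $\|D\|\le\delta$, then*
$$
\operatorname{tr}D\le4\delta\sum_j\log\big(1+s_j(M)/\delta\big).
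$$

These three statements are proved in Appendix A.3.

### 3.2 Smooth test functions

At a fixed bandwidth, KSD directly controls only the test functions in $\mathcal A\mathcal H_h$. A slowly shrinking bandwidth removes this restriction. Define
$$
\mathsf d_m(\mu,\pi)=\sup\{|\mu(f)-\pi(f)|:\|f\|_{C^m}\le1\}.
$$
Constants in this subsection may depend on $m$.

**Theorem 3.6.** *Let $m\ge2$, and suppose that $V\in C^{m+1}$ has bounded derivatives of orders $2,\dots,m+1$. Set $h=N^{-1/(m+3d/2)}$. Every $X\in B_R^N$ that satisfies (2) has*
$$
\mathsf d_m(\mu_X,\pi)\le C(\log N)^C\,N^{-\frac{m-1}{m+3d/2}}.
$$

The exponent exceeds $1/2$ when $m>3d/2+2$ and tends to $1$ as $m\to\infty$. No equally weighted point set can exceed the exponent $1$, for any target in our class.

**Proposition 3.7.** *Every configuration $X$ satisfies*
$$
\mathsf d_m(\mu_X,\pi)\ge\frac{c}{N(\log N)^{m/2}},\qquad \kappa_h(X)\ge\frac{e^{-(1+hG)^2/2}}{Nh},
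$$
*where $G=\max_i|\nabla V(x_i)|$.*

On $B_R^N$ we have $G\le C\log N$, so (2) is tight up to logarithms at $h=1/\log N$. The proofs are in Appendix A.4.

### 3.3 The bandwidth threshold

Let $\gamma_h$ be the density of $\mathcal N(0,\tfrac{h^2}2I)$.

**Theorem 3.8.** *Let $N\to\infty$ and $h=h_N\to0$, and let $X=X_N$ be stable equilibria.*

*(a) $\|\gamma_h*\mu_X-\pi\|_{L^1}\to0$ if and only if $Nh^d\to\infty$. In that case $\mu_X\to\pi$ weakly.*

*(b) If $d=1$, the condition $Nh\to\infty$ is necessary even for weak convergence.*

Thus SVGD tolerates the same bandwidths as kernel density estimation, although its update differentiates the kernel. The proof is in Appendix A.5.

## 4 A finite-time guarantee

Corollary 3.4 assumes convergence and gives no running time. A small perturbation resolves both issues. To *jitter* a configuration means to add an independent uniform variable on $[-\sigma,\sigma]$ to each of its $Nd$ coordinates.

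> **Algorithm 1: SVGD with occasional jitter.**
>
> **Input:** any $X\in B_{R/2}^N$, step size $\eta$, minimum bandwidth $\underline h$, jitter size $\sigma$.
>
> Jitter $X$ and set $\ell=0$. For $t=0,1,2,\dots$:
> 1. Choose $h_t\in[\underline h,1]$ as any measurable function of the past.
> 2. Set $X_t=X$ and $\kappa_t=\kappa_{h_t}(X)$.
> 3. Take one SVGD step with bandwidth $h_t$, and add $\eta\kappa_t$ to $\ell$.
> 4. If $\ell\ge\underline h/20$, jitter $X$ and reset $\ell=0$.

**Theorem 4.1.** *Let $0<\eta\le c_0\underline h^2/R$ and $0<\sigma\le c_0\eta/N$, and put $\lambda=\log(1/\sigma)$. All iterates lie in $B_R^N$. With probability at least $1-e^{-N}$, simultaneously for all $T\ge1$,*
$$
\frac1T\sum_{t<T}\kappa_t^2\le\frac{C\lambda^2}{\eta T}+\Big(\frac{C\lambda^{2d+1}}{N\underline h^{d+1}}\Big)^2 .
$$

The proof is in Appendix A.6.

**Choice of parameters.** Take $\underline h\ge1/N$, $\eta=c_0\underline h^2/R$, and $\sigma=N^{-p}$ for any fixed $p\ge4$. For large $N$, the iterate with smallest $\kappa_t$ among the first $N^2$ satisfies $\kappa_t\le C_p(\log N)^{2d+1}/(N\underline h^{d+1})$. With a constant bandwidth this is (2), so Theorem 3.6 applies to it. Computing $\kappa_t$ costs $O(N^2)$ operations, as does an SVGD step.

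**The median heuristic.** Liu & Wang (2016) set $h_t=\mathrm{med}_t/\sqrt{2\log N}$, where $\mathrm{med}_t$ is the median distance between particles. Theorem 4.1 covers this rule once it is clipped to $[1/\log N,1]$. Since $\hat k_1\le h^{-d}\hat k_h$, we have $\kappa_1(X)\le h^{-d/2}\kappa_h(X)$. The best iterate therefore has error $\mathrm{polylog}(N)/N$ in the KSD of fixed bandwidth $1$ as well.

## 5 Conclusion

Stable equilibria of SVGD, and the iterates of a slightly perturbed run, have error of order $1/N$ up to logarithms. This gives a quantitative account of the advantage of interacting particles over independent ones.

Three limitations remain. First, we do not prove that stable equilibria exist or that unperturbed SVGD converges. Our unconditional guarantee uses jitter, and we do not know whether random initialization alone would suffice. Second, the logarithmic exponents grow with $d$, and the gain is per particle rather than per gradient evaluation. Third, we treat only the Gaussian kernel, and heavy-tailed kernels would need a different confinement argument.

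## A Detailed Analysis

### A.1 Preliminaries on smooth fields

Recall that $\|u\|_h^2=(2\pi)^{-d}\int|\hat u|^2/\hat k_h$, where $\hat k_h(\omega)=(2\pi h^2)^{d/2}e^{-h^2|\omega|^2/2}$. Every $u\in\mathcal H_h$ extends to an entire function, and
$$
|u(z)|\le e^{|\operatorname{Im}z|^2/h^2}\|u\|_h\quad(z\in\mathbb C^d),\qquad \|\nabla u(x)\|_F\le\|u\|_h/h\quad(x\in\mathbb R^d). \tag{4}
$$
The first bound is Cauchy–Schwarz in the Fourier inversion formula. The second is Bessel's inequality for the orthonormal functions $h\,\partial_{x^{(l)}}k_h(x,\cdot)$, $l\le d$. Also $\|a(\cdot,y)\|_h^2=d/h^2+|\nabla V(y)|^2$, so
$$
\kappa_h(X)\le CR/h\qquad\text{for }X\in B_R^N. \tag{5}
$$

For $0<\tau\le1$, let $\mathcal O_\tau$ be the set of maps $\mathbb R^d\to\mathbb R^d$ that have a holomorphic extension bounded by $1$ on $\{|\operatorname{Im}z|<\tau\}$. The next lemma is a classical estimate (Kolmogorov & Tikhomirov, 1959) with its parameters made explicit.

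**Lemma A.1.** *(a) For each integer $q\ge1$ there is a linear operator $P_q$ of rank at most $C(qR/\tau)^d$ such that $|u-P_qu|\le C2^{-q}$ on $B_R$ for all $u\in\mathcal O_\tau$.*

*(b) For $0<\epsilon\le1$, the set $\mathcal O_\tau$ can be partitioned into at most $\exp\big(C(R/\tau)^d\log^{d+1}\frac2{\epsilon\tau}\big)$ classes, such that any $u,u'$ in one class satisfy $|u-u'|\le\epsilon$ and $\|\nabla u-\nabla u'\|\le\epsilon$ on $B_R$.*

*Proof.* Let $\varrho=\tau/(2\sqrt d)$. Cover $B_R$ by $C(R/\tau)^d$ disjoint cubes of half-side $\varrho/4$. On a cube with center $x_0$, write $u(x_0+\varrho y)=\sum_\nu u_\nu y^\nu$ with $|y|_\infty\le1/4$. Cauchy's estimate gives $|u_\nu|\le1$.

Let $P_q$ keep the terms with $|\nu|<q$ on each cube. This retains at most $C(qR/\tau)^d$ coefficients. The error is at most $C2^{-q}$ in value and $C2^{-q}/\tau$ in derivative, which proves (a). For (b), take $q=\lceil C\log\frac2{\epsilon\tau}\rceil$ and classify maps by their retained coefficients, rounded to multiples of $c\epsilon\tau$. ∎

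### A.2 Confinement of the particles

Let $\psi(x)=e^{\langle x\rangle}$, $\Psi(X)=\sum_i\psi(x_i)$ and $\Omega=\{\Psi<e^R\}$. The set $\Omega$ is open, and $B_{R/2+1}^N\subset\Omega\subset B_R^N$.

**Lemma A.2.** *Every equilibrium lies in $\Omega$. If $X\in\Omega$ and $0<\eta\le c_0h^2/R$, then*
$$
\Psi(X+\eta F(X))\le\Big(1-\frac{\alpha\eta}{2N}\Big)e^R .
$$

*Proof.* Write $\psi_i=\psi(x_i)$, $v_i=v_X(x_i)$, $k_{ij}=k_h(x_i,x_j)$, $r_{ij}=|x_i-x_j|/h$ and $w_i=\frac1N\sum_jk_{ij}$. Since $k_{ii}=1$, we have $1/N\le w_i\le1$. Terms with $r_{ij}^2>4\log N$ satisfy $k_{ij}r_{ij}^2\le C/N$. Hence
$$
\frac1N\sum_jk_{ij}(r_{ij}+r_{ij}^2)\le Cw_i\log N. \tag{6}
$$
Assumption 3.1 gives
$$
-\nabla\psi(x_i)\cdot\nabla V(x_j)\le\psi_i\big(\alpha+\beta-\alpha\langle x_i\rangle+Lr_{ij}\big).
$$
The function $\psi$ is convex and $\nabla^2\psi\preceq2\psi I$. Integrating along the segment from $x_j$ to $x_i$ gives
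$$
(\nabla\psi(x_i)-\nabla\psi(x_j))\cdot(x_i-x_j)\le(\psi_i+\psi_j)h^2r_{ij}^2 .
$$
Symmetrizing the repulsive term in $i,j$ and using (6), we obtain, for $C_0$ large,
$$
\sum_i\nabla\psi(x_i)\cdot v_i\le\alpha\sum_iw_i\psi_i\big(R/16-\langle x_i\rangle\big). \tag{7}
$$
Separating the indices with $\langle x_i\rangle\ge R/8+1$ shows that
$$
\sum_iw_i\psi_i\big(R/8-\langle x_i\rangle\big)\le-\frac\Psi N+N(R/8+1)e^{R/8+1}\le\frac{e^{R/2}-\Psi}N. \tag{8}
$$
At an equilibrium, (7) and (8) force $\Psi\le e^{R/2}$.

For $X\in\Omega$, (6) gives $|v_i|\le Cw_iR/h$. For $c_0$ small we thus have $\eta|v_i|\le1$, and the second-order Taylor remainder of $\psi(x_i+\eta v_i)$ is at most
$$
e\,\psi_i\eta^2|v_i|^2\le\alpha\eta\,w_i\psi_iR/16 .
$$
By (7) and (8), $\Psi(X+\eta F)\le\Psi+\frac{\alpha\eta}N(e^{R/2}-\Psi)$. The claim follows from $\Psi<e^R$ and $e^{R/2}\le e^R/2$. ∎

### A.3 The rate at stable equilibria

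*Proof of Lemma 3.5.* Let $z=2\delta e^{i\theta}$, so that $\|(z-D)^{-1}\|\le1/\delta$. We have
$$
I-(D+M)/z=(I-D/z)\big(I-(z-D)^{-1}M\big).
$$
Weyl's inequality $|\det(I+A)|\le\prod_j(1+s_j(A))$ then gives
$$
\log\big|\det(I-(D+M)/z)\big|\le\log|\det(I-D/z)|+\sum_j\log(1+s_j(M)/\delta). \tag{9}
$$
We average (9) against the probability measure $(1+\cos\theta)\,d\theta/2\pi$. The power series of the logarithm gives, for $\zeta\in\mathbb C$,
$$
\int_0^{2\pi}\log|1-\zeta e^{-i\theta}|\,\frac{1+\cos\theta}{2\pi}\,d\theta=
\begin{cases}-\frac12\operatorname{Re}\zeta,&|\zeta|\le1,\\[2pt] \log|\zeta|-\frac12\operatorname{Re}(1/\zeta),&|\zeta|>1.\end{cases}
$$
Both expressions are nonnegative when $\operatorname{Re}\zeta\le0$. Summing over the eigenvalues of $(D+M)/(2\delta)$, the left side of (9) has nonnegative average. The eigenvalues of $D/(2\delta)$ lie in the unit disc, so the first term on the right has average $-\operatorname{tr}D/(4\delta)$. Rearranging proves the lemma. ∎

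*Proof of Theorem 3.3.* Write $\kappa=\kappa_h(X)$. Lemma A.2 gives $X\in B_R^N$. Direct differentiation gives
$$
\nabla_ya(z,y)=k_h(z,y)\Big[\Big(\frac{z-y}{h^2}-\nabla V(y)\Big)\frac{(z-y)^\top}{h^2}-\frac I{h^2}-\nabla^2V(y)\Big]. \tag{10}
$$
Evaluating at $z=y$, and using (3) with $\operatorname{tr}(D+M)\le0$, we get
$$
\kappa^2\le d(h^{-2}+L)/N. \tag{11}
$$
This implies (2) if $h<1/N$. Since (2) is also immediate if $\kappa<1/N$, we may assume $h\ge1/N$ and $\kappa\ge1/N$.

For $y\in B_R$, the matrix (10) is holomorphic in $z$ and has norm at most $CR/h^2$ on $\{|\operatorname{Im}z|<h\}$. For a unit vector $b\in\mathbb R^{Nd}$, the field
$$
u_b(z)=\frac1N\sum_j\nabla_ya(z,x_j)b_j
$$
is therefore bounded by $CR/(h^2\sqrt N)$ on that strip. Moreover $Mb=(u_b(x_i))_i$, so $\|M\|\le CR/h^2$.

Replacing $u_b$ by $P_qu_b$ from Lemma A.1 gives a matrix of rank at most $C(qR/h)^d$ within distance $C2^{-q}R/h^2$ of $M$. With $q=\lceil C\log N\rceil$, it follows that at most $Ch^{-d}(\log N)^{2d}$ singular values of $M$ exceed $N^{-2}$.

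By (4), $\|D\|\le\delta:=\kappa/h$, and $\delta\ge1/N$. In the sum of Lemma 3.5, each large singular value contributes at most $C\log N$. The others contribute at most $Nd\cdot N^{-1}=d$ in total. By (3),
$$
N\kappa^2\le C\,\frac\kappa h\,h^{-d}(\log N)^{2d+1},
$$
which is (2). ∎

*Proof of Corollary 3.4.* We use the following result of Lee et al. (2019). If a $C^1$ self-map of a manifold has an everywhere invertible differential, then the set of points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ has measure zero.

By Lemma A.2, $\mathrm{id}+\eta F$ maps $\Omega$ into itself. The bound $\|M\|\le CR/h^2$ did not use the equilibrium condition. Together with (4) and (5), it gives $\eta\|\nabla F\|<1$ on $\Omega$, so the differential is invertible. The limit of a convergent run is an equilibrium and lies in $\Omega$. If it is not stable, then $I+\eta\nabla F$ has an eigenvalue of modulus greater than $1$ there. Almost every convergent run thus has a stable limit, and Theorem 3.3 applies. ∎

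### A.4 Smooth test functions and lower bounds

*Proof of Theorem 3.6.* Let $\|f\|_{C^m}\le1$, and let $(S_t)$ be the semigroup generated by $\mathcal L=\Delta-\nabla V\cdot\nabla$. Assumption 3.1 gives $\mathcal L\langle x\rangle^2\le-2\alpha\langle x\rangle^2+C$. For this nondegenerate diffusion, the exponential ergodicity theorem of Meyn & Tweedie (1993, Theorem 6.1) yields
$$
|S_tf(x)-\pi(f)|\le C\langle x\rangle^2e^{-ct}.
$$
Thus $\varphi=\int_0^\infty(S_tf-\pi(f))\,dt$ solves $-\mathcal L\varphi=f-\pi(f)$, and $|\varphi|\le C\langle x\rangle^2$.

Rescale the ball of radius $1/\langle x\rangle$ about $x$ to the unit ball. The rescaled drift is bounded in $C^m$, uniformly in $x$. Interior Schauder estimates (Gilbarg & Trudinger, 2001, Chapter 6) then bound the derivatives of $\varphi$ up to order $m+1$ by $C\langle x\rangle^{m+3}$.

Multiply $-\nabla\varphi$ by a smooth cutoff that equals $1$ on $B_{R+1}$ and vanishes outside $B_{R+2}$. The resulting field $u$ satisfies $\mathcal Au=f-\pi(f)$ on $B_R$, and $\|u\|_{C^m}+\|u\|_{L^2}\le CR^C$.

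Fix a real Schwartz function $\vartheta$ whose Fourier transform equals $1$ near the origin and is supported in $B_1$. Put $\tilde u=u*h^{-d}\vartheta(\cdot/h)$. All moments of $\vartheta$ of positive order vanish, so Taylor's formula gives $\|u-\tilde u\|_{C^1}\le CR^Ch^{m-1}$. The Fourier transform of $\tilde u$ is supported in $B_{1/h}$, so $\|\tilde u\|_h\le CR^Ch^{-d/2}$. By (1),
$$
|\mu_X(f)-\pi(f)|\le|\mu_X(\mathcal A\tilde u)|+|\mu_X(\mathcal A(u-\tilde u))|\le CR^C\big(h^{-d/2}\kappa_h(X)+h^{m-1}\big).
$$
Insert (2) and $N^{-1}=h^{m+3d/2}$. ∎

*Proof of Proposition 3.7.* Relabel so that $x_1$ has the largest first coordinate, and call that coordinate $s$. Let $H(t)=\pi(\{x:x^{(1)}>t\})$, so that
$$
H(t)\propto\int_{y^{(1)}>0}e^{-V(y+te_1)}\,dy .
$$
The function $H(t)e^{Lt^2/2}$ is an integral of log-convex functions, and is therefore log-convex. Thus $\theta=-\log H$ is positive with $\theta''\le L$. It follows that $(\theta')^2\le2L\theta$, so $\sqrt\theta$ is $\sqrt{L/2}$-Lipschitz.

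Let $\delta=(\log2N)^{-1/2}$. We test against smooth steps $f$ in the first coordinate that rise from $0$ to $1$, with $\|f\|_{C^m}\le C\delta^{-m}$.

- If $H(s-\delta)\le1/(2N)$, a step rising on $[s-\delta,s]$ has $\mu_X(f)-\pi(f)\ge1/(2N)$.
- Otherwise, the Lipschitz bound gives $\theta(s+\delta)\le\log2N+C$. A step rising on $[s,s+\delta]$ then has $\pi(f)-\mu_X(f)\ge c/N$.

This proves the first bound. For the second, take $z=x_1+(h+h^2G)e_1$ and $u=k_h(\cdot,z)e_1$. Then $\|u\|_h=1$, and $\mathcal Au(x_i)\ge k_h(x_i,z)/h$ for every $i$. Keeping only the term $i=1$ in $\mu_X(\mathcal Au)$ gives the claim. ∎

### A.5 The bandwidth threshold

*Proof of Theorem 3.8(a).* Write $\mu=\mu_X$ and $\gamma=\gamma_h$, and define
$$
g=\gamma*\mu,\qquad\tilde g=\gamma*g,\qquad Y=\nabla g+\gamma*(\mu\nabla V).
$$
The kernel is $(2\pi h^2)^{d/2}\gamma*\gamma$. Hence $v_X=-(2\pi h^2)^{d/2}\gamma*Y$ and $\kappa_h(X)^2=(2\pi h^2)^{d/2}\|Y\|_2^2$. By (11),
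$$
h\|Y\|_2\le C(Nh^d)^{-1/2}. \tag{12}
$$

**Step 1: an approximate Stein identity for $g^2$.** Let $u$ be a $C^1$ field with $\|\nabla u(x)\|\le\langle x\rangle^s$, where $s\in\{0,d\}$. For each fixed $j$ we have $(1+|z|/h)^j\gamma(z)\le C_j(\gamma*\gamma)(z)$. This gives the pointwise bounds $g\le C\tilde g$ and
$$
|\gamma*(u\mu)-ug|\le Ch\langle x\rangle^s\tilde g,\qquad|Y-\nabla g-g\nabla V|\le Ch\tilde g,\qquad h|Y|\le C\langle x\rangle\tilde g .
$$
At an equilibrium $\mu(u\cdot v_X)=0$, that is, $\int\gamma*(u\mu)\cdot Y=0$. Applying the first two displayed bounds and integrating by parts, we get
$$
\Big|\int\big(u\cdot\nabla V-\tfrac12\nabla\cdot u\big)g^2\Big|\le Ch\int\langle x\rangle^s\tilde g|Y|+Ch\int|u|\,\tilde g^2. \tag{13}
$$
By Jensen's inequality, $\int\langle x\rangle^j\tilde g^2\le C_j\int\langle x\rangle^jg^2$.

**Step 2: tightness.** Take $s=d$ and $u=c\langle x\rangle^dx$ in (13). Dissipativity gives $\int\langle x\rangle^{d+2}g^2\le C\int\langle x\rangle^{d+1}g^2$, and hence
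$$
\int\langle x\rangle^{d+2}g^2\le C\|g\|_2^2. \tag{14}
$$
The probability densities $Q=g^2/\|g\|_2^2$ are therefore tight. Since $\int g=1$, Cauchy–Schwarz and (14) also give $\|g\|_2\ge c$.

**Step 3: the weak limit.** Assume $Nh^d\to\infty$, and fix a ball $B$. For $\zeta\in C_c^1(B;\mathbb R^d)$, apply (13) with $s=0$ to a multiple of $e^{2V}\zeta$. With $w=e^{2V}Q$, estimate (12) yields
$$
\Big|\int w\,\nabla\cdot\zeta\Big|\le\epsilon_N\|\nabla\zeta\|_\infty,\qquad \epsilon_N=C_B\big((Nh^d)^{-1/2}+h\big)\to0. \tag{15}
$$
Since $B$ is arbitrary, every weak limit $Q_\infty$ satisfies $\nabla(e^{2V}Q_\infty)=0$. Thus $Q\to Q_\infty=\pi^2/\|\pi\|_2^2$ weakly, and $w$ converges weakly on compact sets to a constant $w_\infty$.

**Step 4: the strong limit.** By (15) and the Hahn–Banach theorem, there is a matrix-valued measure $E$ of total variation at most $C\epsilon_N$ with $\partial_lw=\sum_j\partial_jE_{lj}$ in $B$. For $\chi\in C_c^\infty(B)$, put
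$$
W=\chi(w-w_\infty),\qquad \nu_l=(w-w_\infty)\partial_l\chi-\sum_jE_{lj}\partial_j\chi .
$$
Then $\partial_lW=\sum_j\partial_j(\chi E_{lj})+\nu_l$. If $\Gamma$ is the fundamental solution of the Laplacian, it follows that
$$
W=\sum_{l,j}\partial_l\partial_j\Gamma*(\chi E_{lj})+\sum_l\partial_l\Gamma*\nu_l .
$$

The measures $\nu_l$ have bounded variation and a common compact support, and they tend weakly to zero. Since $\nabla\Gamma$ is locally integrable, approximating it by continuous functions shows that the second sum tends to zero in $L^1_{\rm loc}$.

The first sum is locally integrable, being the difference of $W$ and the second sum. The operators $\partial_l\partial_j\Gamma*$ are of weak type $(1,1)$ (Stein, 1970). Apply this after mollifying $\chi E$, and remove the mollification by Fatou's lemma. The first sum thus exceeds $t$ in absolute value on a set of measure at most $C\epsilon_N/t$.

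Hence $Q\to Q_\infty$ locally in measure, and in $L^1$ by Scheffé's lemma. Taking square roots, $g/\|g\|_2\to\pi/\|\pi\|_2$ in $L^2$. By (14) and Cauchy–Schwarz, this convergence also holds in $L^1$. Dividing both sides by their integrals gives $g\to\pi$ in $L^1$. Since $h\to0$, we also have $\mu\to\pi$ weakly.

**Step 5: necessity.** Suppose that $g\to\pi$ in $L^1$ along a subsequence on which $Nh^d$ is bounded. Then $g\ge c_1>0$ within distance $h$ of every particle. Choose a unit ball $B$ such that $\pi\le c_1/2$ on the concentric ball of radius $2$. A fixed fraction of the mass of $\gamma$ lies in $B_h$, so $\|g-\pi\|_1\ge c\mu(B)$. The right side tends to $c\pi(B)>0$, a contradiction. ∎

*Proof of Theorem 3.8(b).* Suppose that $\mu\to\pi$ along a subsequence with $Nh\le K$. Choose $z_0$ such that $V'\ge1$ on $[z_0-1,\infty)$. For $z\ge z_0$, sum the equilibrium equations over the particles to the right of $z$. Their mutual repulsions cancel, leaving
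$$
\sum_{x_j\le z<x_i}k_{ij}\frac{x_i-x_j}{h^2}=\sum_{x_i>z}\sum_jk_{ij}V'(x_j).
$$
Each inner sum on the right is at least $1-CNRe^{-1/(2h^2)}$, which exceeds $1/2$ for large $N$. Each term on the left is at most
$$
\frac Ch\,e^{-(x_i-z)^2/4h^2}\,e^{-(x_j-z)^2/4h^2}.
$$
If $\bar g$ is the density of $\mu*\mathcal N(0,2h^2)$, we conclude that $\mu((z,\infty))\le CK\bar g(z)^2$.

Take square roots, integrate over bounded intervals, and let $N\to\infty$. With $H(z)=\pi((z,\infty))$, this gives $-H'\ge c\sqrt{H/K}$ on $(z_0,\infty)$. Then $\sqrt H$ reaches zero at a finite point, contradicting $\pi>0$. ∎

### A.6 The finite-time guarantee

A jitter multiplies $\Psi$ by at most $e^{\sigma\sqrt d}$, and $\sigma\sqrt d<\alpha\eta/(2N)$. By Lemma A.2, all configurations before and after jitter lie in $\Omega$. By (5), $\eta\kappa_t\le\underline h/20$ for $c_0$ small.

Call the steps between consecutive jitters a *block*. During a block, all particles are moved by the same map. That map belongs to the class $\mathcal F$ of finite compositions
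$$
(\mathrm{id}+u_r)\circ\cdots\circ(\mathrm{id}+u_1),\qquad u_j\in\mathcal H_{h_j},\quad h_j\in[\underline h,1],\quad\sum_j\|u_j\|_{h_j}\le\underline h/10 .
$$
The next lemma shows that this class is small, however many steps a block contains.

**Lemma A.3.** *Every $\Phi\in\mathcal F$ satisfies $\|\nabla\Phi-I\|\le1/2$, and so is injective. Let $\epsilon=\sigma/(Nd)$. There is a finite set $\mathcal F_0\subset\mathcal F$ with*
$$
\log|\mathcal F_0|\le C\underline h^{-d}\lambda^{2d+1}
$$
*such that every $\Phi\in\mathcal F$ is within $\epsilon$ of some $\Theta\in\mathcal F_0$ on $B_R$, in both value and derivative.*

*Proof.* By (4) and the chain rule, $\|\nabla\Phi-I\|\le e^{1/10}-1$.

On $\{|\operatorname{Im}z|\le\underline h\}$, (4) gives $|u_j|\le e\|u_j\|_{h_j}$. By induction over the factors, a point with $|\operatorname{Im}z|<\underline h/2$ moves by at most $e\underline h/10<\underline h/2$ in total and never leaves the wider strip. Thus $\Phi-\mathrm{id}\in\mathcal O_{\underline h/2}$.

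Choose one representative from each class of Lemma A.1(b) that meets $\mathcal F-\mathrm{id}$. The count follows because $1/\sigma\ge N/\underline h^2$, so that both $R$ and $\log(4/(\epsilon\underline h))$ are at most $C\lambda$. ∎

For a map $\Phi$, write $\Phi(X)=(\Phi(x_i))_i$ and $J_\Phi(X)=\prod_i\det\nabla\Phi(x_i)$. Let $Z_0$ be the configuration after the initial jitter, and set $W_0=1$. If block $n$ is completed, let $\Phi_n$ be its map, let $Z_n$ be the configuration after the next jitter, and set
$$
W_n=W_{n-1}J_{\Phi_n}(Z_{n-1}).
$$
Otherwise set $W_n=0$.

**Lemma A.4.** *For all $n\ge0$, $\ \mathbb EW_n\le(R/\sigma)^{Nd}(e^3|\mathcal F_0|)^n$.*

*Proof.* We show by induction that the measure $\nu_n(A)=\mathbb E[W_n\mathbf 1\{Z_n\in A\}]$ has density at most
$$
K_n=(2\sigma)^{-Nd}(e^3|\mathcal F_0|)^n .
$$
This holds for $n=0$. The jitter following block $n$ is independent of $(W_n,\Phi_n,Z_{n-1})$, so the density of $\nu_n$ at $z$ is
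$$
(2\sigma)^{-Nd}\,\mathbb E\big[W_n\mathbf 1\{|z-\Phi_n(Z_{n-1})|_\infty\le\sigma\}\big].
$$

The function $\log\det$ is $2d$-Lipschitz on $\{A:\|A-I\|\le1/2\}$. Hence the approximant $\Theta$ of $\Phi_n$ satisfies $J_{\Phi_n}\le e^2J_\Theta$ on $B_R^N$. This approximant is random, so we sum over all its possible values. The density is then at most
$$
e^2(2\sigma)^{-Nd}\sum_{\Theta\in\mathcal F_0}\int J_\Theta(y)\,\mathbf 1\{|z-\Theta(y)|_\infty\le\sigma+\epsilon\}\,d\nu_{n-1}(y).
$$

Each $\Theta$ is a fixed injective map. The induction hypothesis and a change of variables bound each integral by $K_{n-1}(2\sigma+2\epsilon)^{Nd}$. Since $(1+\epsilon/\sigma)^{Nd}\le e$, the induction is complete. Finally, $\nu_n$ is supported in $[-R,R]^{Nd}$, which bounds its total mass by $K_n(2R)^{Nd}$. ∎

*Proof of Theorem 4.1.* By Markov's inequality and a union bound, with probability at least $1-\sum_{n\ge1}e^{-N-n}\ge1-e^{-N}$,
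$$
\log W_n\le N+Nd\log(R/\sigma)+n(4+\log|\mathcal F_0|)\qquad\text{for all }n. \tag{16}
$$
We work on this event.

Consider step $t$, with particles $x_i$ and field $v$. We apply the usual descent computation (Liu, 2017) to the empirical measure. For $\|A\|\le1/2$ we have $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Together with (1), (4) and $\|\nabla^2V\|\le L$, this gives
$$
\begin{aligned}
&\frac1N\sum_i\Big[\log\det(I+\eta\nabla v(x_i))+V(x_i)-V(x_i+\eta v(x_i))\Big]\\
&\qquad\ge\eta\kappa_t^2-\eta^2\big(\underline h^{-2}+L/2\big)\kappa_t^2\ \ge\ \frac\eta2\kappa_t^2 .
\end{aligned}
\tag{17}
$$

Sum (17) over $t<T$, and let $n$ be the number of blocks completed in these steps. The left side has three contributions.

- By the chain rule, the determinants from completed blocks contribute $N^{-1}\log W_n$.
- Those from the unfinished block contribute at most $d$, by Lemma A.3.
- The potential terms telescope except at jitters. They contribute at most $CR^2+CnR\sigma\le CR^2+Cn/N$.

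By (16) and Lemma A.3,
$$
\frac\eta2\sum_{t<T}\kappa_t^2\le C\lambda^2+\frac{Cn\lambda^{2d+1}}{N\underline h^d}.
$$
The jitter rule ensures that $n\le(20\eta/\underline h)\sum_{t<T}\kappa_t$. With $\kappa_*=C\lambda^{2d+1}/(N\underline h^{d+1})$, we obtain
$$
\frac12\sum_{t<T}\kappa_t^2\le\frac{C\lambda^2}\eta+\kappa_*\sum_{t<T}\kappa_t\le\frac{C\lambda^2}\eta+\frac14\sum_{t<T}\kappa_t^2+T\kappa_*^2 .
$$
Rearranging and dividing by $T$ proves the theorem. ∎
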